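# Worst-Case Model Uncertainty in the Cross Section

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Shi (2024) measure uncertainty about asset pricing models by the entropy of posterior model probabilities, and they bound the entropy that omitted factors can create. We determine how far such a bound can be lowered through the choice of prior model probabilities. We keep their Gaussian likelihood and mixture of $g$-priors and fix the number of factors. We then take the large-sample worst case over economies with a bounded Sharpe ratio, at least one indispensable factor, $n$ further candidates, and no restriction on collinearity. Expressed as an effective number of models, their bound is $2^n$. The worst case is exactly $\binom{n}{\lfloor n/2\rfloor}$ for every fixed positive prior that depends only on model size. Its infimum over all fixed positive priors is $n^2/4-O(n^{3/2})$. The same lower bound holds whenever the log prior odds are $o(\sqrt{\log T})$ in the sample size $T$, and this rate is sharp. If such priors may also depend on a known covariance matrix, the optimum is exactly $n$. One omitted factor suffices for all the lower bounds.

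**Keywords:** Model Uncertainty, Omitted Factors, Prior Model Probabilities, Collinearity, Minimax Lower Bounds

**JEL Classification Codes:** C11, C52, G12

## 1 Introduction

A dispersed posterior over factor models has two possible explanations. The sample may say little about the stochastic discount factor (SDF). Alternatively, the SDF may involve a factor that the investigator has left out, and many combinations of the available factors may imitate it equally well. How much dispersion can the second mechanism produce in a long sample? Can a better prior remove it? If not, how much must remain?

Huang and Shi (2024) raise the first question. Their Proposition 7 states that the posterior entropy is asymptotically at most $n\log 2$ when $n$ candidate factors lie outside the true SDF. This is the entropy of $2^n$ equally likely models, and they observe that the bound tends to be loose.

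In any one economy in which the candidates earn a positive Sharpe ratio, the entropy actually tends to zero (Section 2.2). A sharp bound therefore has to be uniform over economies. We study the worst case over Gaussian economies with a bounded Sharpe ratio, a nonempty core of indispensable factors, and $n$ other candidates that may be arbitrarily collinear. The number of factors is fixed as the sample size $T$ grows. We keep the prior on risk prices and vary the prior on models.

We first show that the usual priors improve very little on $2^n$. Under equal prior probabilities, or any fixed positive prior that depends only on model size, one omitted factor can spread the posterior evenly over $\binom{n}{\lfloor n/2\rfloor}$ models. No economy in our class does worse.

Our main result concerns all priors on models. Unequal probabilities can reduce the worst case from exponential to quadratic in $n$, but no further. For every prior with log odds $o(\sqrt{\log T})$, we construct economies in which the posterior becomes uniform on $n^2/4-O(n^{3/2})$ models. Conversely, a generic prior with slowly growing odds allows at most $\lfloor n^2/4\rfloor+1$. Over fixed positive priors, the least worst-case entropy is therefore

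$$2\log(n/2)+O(n^{-1/2}).$$

The number $n^2/4$ comes from a dimension count. Sampling noise breaks a tie between two models unless their fitted SDFs almost coincide. We show that the likelihood ratios among such models, with $k$ noncore factors each, are governed up to bounded factors by $k(n-k)$ parameters. Each tie against a generic prior uses up one parameter. The lower bound shows that almost all of these parameters can be used at once, while every untied model is pushed out of contention.

We also determine the effect of two ways around the lower bound. Log prior odds that grow faster than $\sqrt{\log T}$, but more slowly than $\log T$, can drive the entropy to zero uniformly. Below that rate, priors that depend on a known covariance matrix can reduce the worst case to $n$ models, and none does better.

**Literature.** The closest work is Huang and Shi (2024), who adapt the priors of Liang et al. (2008) to the comparison of factor models; see also Barillas and Shanken (2018) and Bryzgalova, Huang, and Julliard (2023). Priors based on model size are studied by Scott and Berger (2010) and Berger, García-Donato, and Pericchi (2026). George (2010) proposes priors that respond to collinearity. We know of no earlier result on the least worst-case entropy over model priors.

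Ties among near-duplicate regressors are analyzed by Barbieri et al. (2021) and Zanella and Roberts (2019). Our economies extend their designs from one common shock to many, and add small idiosyncratic risk premia that offset the prior. The idea that noise breaks ties between models with different fits appears in Berk (1966), Yang and Zhu (2018), Oelrich et al. (2020), and Huggins and Miller (2023). Lemma A.2 is a version that holds uniformly over covariance matrices.

Related counts arise in combinatorics. Nelson (2018) argues heuristically, by counting dimensions, about how many maximal minors of a matrix can vanish without a coincidence. Farber and Postnikov (2016) obtain the numbers $k(n-k)+1$ and $n$ for arrangements of equal minors in the positive Grassmannian. Our proofs use neither paper's results.

## 2 Worst-Case Model Uncertainty: Theory and Method

We observe $T$ independent vectors $f_t\sim\mathcal N(\mu,\Sigma)$ of excess returns on $p$ candidate factors, with $\Sigma$ positive definite. The true SDF may involve other factors as well. A model is a subset $\gamma$ of the candidates. Its population squared Sharpe ratio is $\theta_\gamma^2=\mu_\gamma^\top\Sigma_\gamma^{-1}\mu_\gamma$, and we write $\theta^2$ for that of the full model.

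### 2.1 Prior Specification and Posterior Probabilities

Let $S_\gamma=T\bar f_\gamma^\top\widehat\Sigma_\gamma^{-1}\bar f_\gamma$, where $\bar f$ is the sample mean. The matrix $\widehat\Sigma$ is either $\Sigma$ or the sample covariance matrix. Our results cover both choices, except that Proposition 5 requires $\widehat\Sigma=\Sigma$.

By Proposition 3 of Huang and Shi (2024), the mixture of $g$-priors gives the Bayes factor

$$\mathrm{BF}_\gamma=\int_0^1 t^{|\gamma|/2}e^{(1-t)S_\gamma/2}\,dt=e^{S_\gamma/2}\Big(\frac{S_\gamma}{2}\Big)^{-|\gamma|/2-1}\int_0^{S_\gamma/2}t^{|\gamma|/2}e^{-t}\,dt. \tag{1}$$

We give model $\gamma$ a prior probability proportional to $e^{\ell_\gamma}$. The real numbers $\ell_\gamma$ are nonrandom and may depend on $T$. We call the prior *fixed* if they do not. Its *spread* is the largest log prior odds,

$$D_T=\max_\gamma\ell_\gamma-\min_\gamma\ell_\gamma .$$

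The posterior is $\pi_\gamma\propto e^{\ell_\gamma}\mathrm{BF}_\gamma$, and its entropy is $H=-\sum_\gamma\pi_\gamma\log\pi_\gamma$. The Huang–Shi measure is $\mathcal E=H/(p\log2)$, computed with $D_T=0$.

### 2.2 The Worst Case

Divide the candidates into $q\ge1$ *core* factors and $n=p-q\ge2$ *contested* factors. Fix $\eta>0$ and $h^2>q\eta$. Let $\mathcal A$ be the set of economies $(\mu,\Sigma)$ in which $\theta^2\le h^2$ and deleting any one core factor from the full model lowers the squared Sharpe ratio by at least $\eta$.

The core plays the role of the observed true factors in Huang and Shi (2024). We assume its indispensability directly, because exposure to an omitted factor can cancel a factor's own risk price. Unlike them, we impose no bounds on the eigenvalues of $\Sigma$.

Define the worst-case effective number of models by

$$N(\ell)=\exp\Big\{\limsup_{T\to\infty}\ \sup_{(\mu,\Sigma)\in\mathcal A}\mathbb E[H]\Big\}. \tag{2}$$

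The corresponding worst-case value of $\mathbb E[\mathcal E]$ is $\log_2N(\ell)/p$.

**Remark.** Every prior considered below has $D_T=o(\log T)$, which preserves model selection consistency. In a fixed economy in $\mathcal A$, let $\gamma_0$ be the support of $\Sigma^{-1}\mu$. The shortfall of $S_\gamma$ from its full-model value is $O_p(1)$ if $\gamma\supseteq\gamma_0$, and it is of order $T$ otherwise. Lemma A.1 then gives $\pi_{\gamma_0}\to1$ in probability, whether or not factors are omitted.

### 2.3 An Economy with One Omitted Factor

Call a model a *$k$-model* if it consists of the core and $k$ contested factors. We identify it with the corresponding subset of $\{1,\dots,n\}$.

Fix $1\le k<n$. Take a $k\times n$ matrix $A$, vectors $u\in\mathbb R^k$ and $c\in\mathbb R^n$, and a number $\rho>0$. Put $U=\log T$ and $\varepsilon=1/(\rho U)$. The primitive excess returns are

$$W_t=(f_t^{\rm core},\xi_t,\omega_t)\sim\mathcal N\Big(\Big(\sqrt\eta\,\mathbf 1_q,\ \frac{Uu}{\sqrt T},\ \frac{\rho c}{\sqrt T}\Big),\ I_{q+k+n}\Big). \tag{3}$$

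The investigator observes the core factors and the $n$ contested factors $A^\top\xi_t+\varepsilon\omega_t$.

The SDF $1-\mathbb E[W_t]^\top(W_t-\mathbb E[W_t])$ prices all these returns. It is linear in the core factors and in one omitted factor, the portfolio $Uu^\top\xi_t+\rho c^\top\omega_t$.

Write $A_\gamma$ for the columns of $A$ in a $k$-model $\gamma$. This model mimics $u^\top\xi_t$ with the weights $A_\gamma^{-1}u$. In doing so it collects an idiosyncratic premium proportional to

$$t_\gamma=c_\gamma^\top A_\gamma^{-1}u. \tag{4}$$

**Proposition 1.** *(Posterior with one omitted factor) Fix $u$, and let $A=A_T$ stay in a compact set of matrices for which all $k\times k$ minors of $[A\ \ u]$ are nonzero. Suppose that*

$$\rho_T\to\infty,\qquad \rho_T(1+|c_T|)=o(\sqrt{\log T}),\qquad D_T=o(\log T).$$

*Then the economy belongs to $\mathcal A$ for large $T$, and the condition number of $\Sigma$ is $O(\log^3T)$. The posterior is within $o_p(1)$, in total variation, of the distribution on $k$-models proportional to $\exp(\ell_\gamma+t_\gamma)$.*

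The approximating distribution is nonrandom. Ties among the numbers $\ell_\gamma+t_\gamma$ therefore survive sampling noise.

## 3 Model Uncertainty under Different Priors

### 3.1 Priors Based on Model Size

With $c=0$ in Proposition 1, the data leave the prior odds among $k$-models asymptotically unchanged. This identifies the worst case for the priors in common use.

**Proposition 2.** *(Size-based priors) Every prior with $D_T=o(\log T)$ satisfies*

$$N(\ell)\le\binom{n}{\lfloor n/2\rfloor}.$$

*Equality holds for every fixed prior under which $\ell_\gamma$ depends only on $|\gamma|$.*

As a uniform bound for the Huang–Shi prior, $n\log2$ can thus be lowered by only $\frac12\log n+O(1)$. Fixed size-based corrections for multiplicity do not change this.

### 3.2 A Lower Bound for Arbitrary Priors

Define

$$s=\lceil\sqrt n\,\rceil-1,\qquad m_1=\lfloor n/2\rfloor-s,\qquad m_2=\lceil n/2\rceil-s,\qquad N_n=\max\{n,\ m_1m_2\}.$$

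Then $N_n=n^2/4-O(n^{3/2})$.

**Proposition 3.** *(Lower bound) There is a family $\mathcal F$ of $N_n$ models with the following property. For every prior with $D_T=o(\sqrt{\log T})$, there is a sequence of economies as in Proposition 1 along which the posterior converges in probability to the uniform distribution on $\mathcal F$. In particular, $N(\ell)\ge N_n$.*

The family does not depend on the prior, although the economies do. The proposition includes every fixed prior, however unequal its probabilities.

### 3.3 Priors That Attain the Bound

Call a vector $a=(a_\gamma)$ *generic* if its entries are algebraically independent over $\mathbb Q$. Lebesgue-almost every vector is generic.

**Proposition 4.** *(Upper bound) Let $a$ be generic, and let $\ell=\tau_Ta$ with $\tau_T\to\infty$ and $\tau_T=o(\log T)$.*

1. *We have $N(\ell)\le\lfloor n^2/4\rfloor+1$.*
2. *If also $\tau_T/\sqrt{\log T}\to\infty$, then $N(\ell)=1$.*

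*For the fixed priors $\tau a$, we have $\limsup_{\tau\to\infty}N(\tau a)\le\lfloor n^2/4\rfloor+1$.*

Propositions 3 and 4 together give our main conclusion:

$$\frac{n^2}{4}-O(n^{3/2})\ \le\ \inf_{\ell\text{ fixed}}N(\ell)\ \le\ \Big\lfloor\frac{n^2}{4}\Big\rfloor+1. \tag{5}$$

The two bounds agree in their leading constant. Part 2 shows that the condition $D_T=o(\sqrt{\log T})$ in Proposition 3 has the right order.

### 3.4 Priors That Use the Covariance Matrix

The construction behind Proposition 3 adapts the loadings $A$ to the prior. An investigator who knows $\Sigma$ can reverse this order by using a prior $\ell(\Sigma)$. For such priors, let $D_T$ be the supremum of the spread over $\Sigma$, and define $N(\ell)$ by (2).

**Proposition 5.** *(Covariance-dependent priors) Suppose that $\widehat\Sigma=\Sigma$.*

1. *Every covariance-dependent prior with $D_T=o(\sqrt{\log T})$ has $N(\ell)\ge n$.*
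2. *There is a map $\Sigma\mapsto a(\Sigma)\in[0,1]^{2^p}$ such that $\ell=\tau_Ta(\Sigma)$ has $N(\ell)\le n$ whenever $\tau_T\to\infty$ and $\tau_T=o(\log T)$.*

Table 1 translates these results to the scale of $\mathcal E$.

**Table 1: Worst-Case Model Uncertainty with One Core Factor**

| | Effective number of models | $p=14$ | $p=154$ |
|---|---|---|---|
| Bound of Huang and Shi (2024) | $2^n$ | 0.929 | 0.994 |
| Any fixed size-based prior | $\binom{n}{\lfloor n/2\rfloor}$ | 0.767 | 0.968 |
| Infimum over fixed priors | $N_n$ to $\lfloor n^2/4\rfloor+1$ | 0.264 to 0.388 | 0.078 to 0.081 |
| Best covariance-dependent prior with $D_T=o(\sqrt{\log T})$ | $n$ | 0.264 | 0.047 |

The last two columns report the base-2 logarithm of the effective number of models, divided by $p$. All $2^p$ models are admitted. The entries are large-sample limits and should not be read as finite-sample critical values.

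## 4 Conclusions

When candidate factors may be nearly collinear, one omitted factor can keep posterior entropy close to the Huang–Shi bound in arbitrarily long samples. Fixed priors can reduce this worst case from order $n$ to $2\log(n/2)+O(n^{-1/2})$, and no further. Uniform convergence to zero is possible, but not with log prior odds of smaller order than $\sqrt{\log T}$.

The improving priors work by favoring some models over others of the same size, without an economic reason. They mark the limit of what a prior can achieve, and we do not propose them for applications. Two questions remain open: the exact value in (5) for $n\ge4$, and the optimum when $D_T$ is a constant multiple of $\sqrt{\log T}$.

## Appendix A Proofs

### A.1 An Expansion of the Posterior

To bound (2) from above, it suffices to treat an arbitrary nonrandom sequence of economies in $\mathcal A$ and priors, one for each $T$. We assume $D_T=o(\log T)$ throughout.

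Put $V=\widehat\Sigma^{1/2}$ and $y=\sqrt T\,\widehat\Sigma^{-1/2}\bar f$. Let $L_\gamma$ be the span of the columns $V_\gamma$, let $P_\gamma$ be the orthogonal projection onto it, and put $r_\gamma=y-P_\gamma y$. Then

$$S_\gamma=|P_\gamma y|^2=|y|^2-|r_\gamma|^2 .$$

The sample mean is independent of $\widehat\Sigma$. Given $\widehat\Sigma$, the vector $y$ is therefore Gaussian with covariance $\widehat\Sigma^{-1/2}\Sigma\widehat\Sigma^{-1/2}$. The eigenvalues of this matrix have a law that does not depend on $(\mu,\Sigma)$, and they tend to one in probability.

Let $\mathcal G$ be the set of models containing the core. Define

$$\lambda=\log(T\theta^2/2)=\log T+O(1),\qquad \psi_\gamma=\ell_\gamma+\log\Gamma\Big(\frac{|\gamma|}2+1\Big)-\frac{|r_\gamma|^2}{2}-\frac{\lambda|\gamma|}{2}.$$

Here $|\gamma|$ counts all factors in the model.

**Lemma A.1.** *Let $\pi^*$ be the distribution on $\mathcal G$ proportional to $e^{\psi_\gamma}$. The total variation distance between $\pi$ and $\pi^*$ is $o_p(1)$, and their expected entropies differ by $o(1)$.*

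*Proof.* The number $S_\gamma/T$ is the maximum of $(b^\top\bar f)^2/b^\top\widehat\Sigma b$ over nonzero $b$ supported on $\gamma$. Uniformly in $b$,

$$\frac{|b^\top(\bar f-\mu)|}{\sqrt{b^\top\Sigma b}}=O_p(T^{-1/2}),\qquad \frac{b^\top\widehat\Sigma b}{b^\top\Sigma b}=1+o_p(1).$$

Since $\theta^2\le h^2$, it follows that $S_\gamma/T=\theta_\gamma^2+o_p(1)$. By passing to subsequences, we may assume that every $\theta_\gamma^2$ converges.

*Case I: $\theta^2-\theta_\gamma^2\to0$.* As $\theta^2\ge\eta$, we have $S_\gamma/(T\theta^2)\to1$ in probability. Equation (1) gives

$$\ell_\gamma+\log\mathrm{BF}_\gamma=\psi_\gamma+|y|^2/2-\lambda+o_p(1).$$

The full model falls under this case.

*Case II: $\theta^2-\theta_\gamma^2$ has a positive limit.* Now $|r_\gamma|^2/T$ has a positive limit in probability. Since $\mathrm{BF}_\gamma\le e^{S_\gamma/2}$, the odds of $\gamma$ against the full model tend to zero under both $\pi$ and $\pi^*$. Every model outside $\mathcal G$ falls under this case.

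This proves the first claim. The second follows because entropy is bounded and uniformly continuous on the simplex. □

### A.2 Proof of Proposition 1

The core factors are independent of each other and of the contested factors. Deleting one lowers $\theta^2$ by exactly $\eta$, and $\theta^2\le|\mathbb E[W_t]|^2=q\eta+o(1)$. Hence the economy eventually lies in $\mathcal A$. Also $\Sigma=\mathrm{diag}(I_q,\ A^\top A+\varepsilon^2I_n)$, whose condition number is $O(\varepsilon^{-2})=O(\log^3T)$.

Let $\Omega$ be the identity if $\widehat\Sigma=\Sigma$, and the sample covariance matrix of $W_t$ otherwise. In both cases $\Omega=I+O_p(T^{-1/2})$. In this proof we equip $\mathbb R^{q+k+n}$ with the inner product $\langle x,x'\rangle=x^\top\Omega x'$ and its norm $\|\cdot\|$. Put

$$\tilde y=\sqrt T\,\Omega^{-1}\bar W=(\sqrt{T\eta}\,\mathbf 1_q,\ Uu,\ \rho c)+\zeta,\qquad \zeta=O_p(1).$$

The portfolios available to a model $\gamma\in\mathcal G$ form the subspace

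$$E_\gamma=\{(x,\ Ab,\ \varepsilon b):x\in\mathbb R^q,\ b\in\mathbb R^n\text{ supported on }\gamma\}.$$

Thus $S_\gamma=\|\tilde y\|^2-d_\gamma^2$, where $d_\gamma$ is the distance from $\tilde y$ to $E_\gamma$. We may replace $|r_\gamma|^2$ by $d_\gamma^2$ in $\psi_\gamma$, because their difference does not depend on $\gamma$.

*Models with exactly $k$ contested factors.* Let $b$ be $A_\gamma^{-1}u$, padded with zeros. It is bounded by compactness. Since $\varepsilon U=1/\rho$, the point $(\sqrt{T\eta}\,\mathbf 1_q,Uu,b/\rho)$ lies in $E_\gamma$. Subtracting it from $\tilde y$ leaves $w-\tilde b/\rho$, where

$$w=(0,0,\rho c)+\zeta,\qquad \tilde b=(0,0,b).$$

This remainder has squared norm $o_p(\log T)$, so $d_\gamma^2=o_p(\log T)$.

Let $\Pi$ be the orthogonal projection onto the complement of $E_0=\mathbb R^{q+k}\times\{0\}$. The space $E_\gamma$ is the graph over $E_0$ of a linear map of norm $O(\varepsilon)$. The projection onto its complement therefore differs from $\Pi$ by $O_p(\varepsilon)$. As $\varepsilon\log T=1/\rho\to0$,

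$$d_\gamma^2=\|\Pi(w-\tilde b/\rho)\|^2+o_p(1)=\|\Pi w\|^2-\frac2\rho\langle\Pi w,\Pi\tilde b\rangle+o_p(1).$$

Moreover,

$$\frac1\rho\langle\Pi w,\Pi\tilde b\rangle=c^\top b+O_p(|c|T^{-1/2})+O_p(1/\rho)=t_\gamma+o_p(1).$$

Among $k$-models, $\psi_\gamma$ thus equals $\ell_\gamma+t_\gamma+o_p(1)$ plus a common term.

*Models with more than $k$ contested factors.* These pay an extra penalty of at least $\lambda/2$. Relative to a $k$-model, they gain at most $o_p(\log T)$ from their fit and their prior. They are negligible.

*Models with fewer than $k$ contested factors.* The distance from $u$ to the column span of $A_\gamma$ is bounded away from zero, by compactness. With probability tending to one, $d_\gamma^2$ is then at least a positive constant times $U^2=\log^2T$. The saving in penalty and prior is $O(\log T)$, so these models are also negligible.

Lemma A.1 completes the proof. □

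### A.3 Proof of Proposition 2

Let $\gamma^*$ maximize $\psi$ over $\mathcal G$, and write $r=r_{\gamma^*}$. For fixed $B,K>0$, define the set of near-ties

$$\mathcal R=\{\gamma\in\mathcal G:\psi_\gamma\ge\psi_{\gamma^*}-B\}.$$

Let $\mathcal S$ be the event that $|P_\gamma y-P_{\gamma^*}y|\le K$ for all $\gamma\in\mathcal R$.

**Lemma A.2.** *We have $\mathbb P[\mathcal S^c]\le4^{p+1}p^{3/2}B/K+o(1)$. For all $T$ beyond a nonrandom threshold, on $\mathcal S$, every $\gamma\in\mathcal R$ has the same size as $\gamma^*$ and satisfies*

$$S_\gamma-S_{\gamma^*}=O(\sqrt{\log T}),\qquad \Big|\ell_\gamma-\ell_{\gamma^*}+\frac{S_\gamma-S_{\gamma^*}}2\Big|\le B. \tag{A.1}$$

*The implied constant is nonrandom.*

*Proof.* Condition on a value of $\widehat\Sigma$ for which the covariance of $y$ has smallest eigenvalue at least $1/2$. Such values have probability $1-o(1)$.

Fix two models $\gamma,\gamma'$. In an orthonormal eigenbasis of $P_\gamma-P_{\gamma'}$, with eigenvalues $\nu_i$,

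$$Q:=S_\gamma-S_{\gamma'}=\sum_i\nu_iy_i^2,\qquad |P_\gamma y-P_{\gamma'}y|^2=\sum_i\nu_i^2y_i^2 .$$

The condition $|\psi_\gamma-\psi_{\gamma'}|\le B$ confines $Q$ to a nonrandom interval of length $4B$. The condition $|P_\gamma y-P_{\gamma'}y|>K$ forces $|\nu_iy_i|>K/\sqrt p$ for some $i$.

Fix $i$ and condition on the other coordinates. The last inequality defines at most two half-lines. On each, $Q$ is monotone in $y_i$ with slope at least $2K/\sqrt p$ in absolute value. The values of $y_i$ meeting both conditions therefore have Lebesgue measure at most $4B\sqrt p/K$. The conditional variance of $y_i$ is at least $1/2$, so its density is at most one. Summing over $i$ and over at most $4^p$ pairs proves the probability bound.

Comparing $\psi_{\gamma^*}$ with its value at the full model gives $|r|^2\le n\lambda+2D_T+O(1)=O(\log T)$. With $e=P_\gamma y-P_{\gamma^*}y$, we have $r_\gamma=r-e$. Hence

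$$S_\gamma-S_{\gamma^*}=2r^\top e-|e|^2. \tag{A.2}$$

For $\gamma\in\mathcal R$, this is $O(\sqrt{\log T})$ on $\mathcal S$. Consequently

$$\psi_\gamma-\psi_{\gamma^*}=-\frac\lambda2(|\gamma|-|\gamma^*|)+o(\log T).$$

The left side is bounded, so the two sizes agree for large $T$. The second part of (A.1) now follows from the definition of $\mathcal R$. □

**Lemma A.3.** *Suppose that for each fixed $B,K$ and all large $T$, the event $\mathcal S$ implies $|\mathcal R|\le N_0$. Then $\limsup_T\mathbb E[H]\le\log N_0$.*

*Proof.* The $\pi^*$-mass outside $\mathcal R$ is at most $\delta=2^pe^{-B}$. If $\delta\le1/2$, the entropy of $\pi^*$ on $\mathcal S$ is at most

$$\log N_0+\delta p\log2-\delta\log\delta-(1-\delta)\log(1-\delta).$$

Off $\mathcal S$ it is at most $p\log2$. Apply Lemmas A.1 and A.2, and let $T$, then $K$, then $B$ tend to infinity. □

We now prove Proposition 2. On $\mathcal S$, all members of $\mathcal R$ eventually have the same size. Lemma A.3 therefore applies with $N_0=\binom{n}{\lfloor n/2\rfloor}$.

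For equality, apply Proposition 1 with $k=\lfloor n/2\rfloor$, $c=0$, $\rho=(\log T)^{1/4}$, and a fixed Vandermonde matrix $[A\ \ u]$ with distinct nodes. Under a size-based prior, the posterior converges in probability to the uniform distribution on all $k$-models. □

### A.4 Proof of Proposition 3

To obtain $n$ models, take $k=1$, $A=(1,\dots,1)$, $u=1$, and $c_j=\max_\gamma\ell_\gamma-\ell_{\{j\}}$. Then $|c|\le\sqrt n\,D_T$. Choose $\rho_T\to\infty$ with $\rho_T(1+D_T)=o(\sqrt{\log T})$. The numbers $\ell_\gamma+t_\gamma$ agree on all $n$ of the $1$-models, and Proposition 1 applies.

It remains to obtain $m_1m_2$ models when $m_1m_2>n$. We start from loadings for which exactly $m_1m_2$ of the matrices $A_\gamma$ are singular. Small perturbations will then move the corresponding $t_\gamma$ freely, while the other $t_\gamma$ stay comparatively small.

Consider a matrix $M$ with interior rows $i\le m_1$, interior columns $j\le m_2$, and $s$ additional border rows $\alpha$ and border columns $\beta$. The inequality $(s+1)^2\ge n$ gives $s^2\ge m_1+m_2-1$. We can therefore fix an injection

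$$\phi:\{2,\dots,m_1+m_2\}\to\{1,\dots,s\}^2 .$$

Call $\phi(i+j)$ the *cell* of the pair $(i,j)$. Using independent indeterminates $x,\tilde x,z$, set

$$M_{i\beta}=x_{i\beta},\qquad M_{\alpha j}=\tilde x_{\alpha j},\qquad M_{\alpha\beta}=z_{\alpha\beta},$$

and

$$M_{ij}=\frac{x_{i\beta}\,\tilde x_{\alpha j}}{z_{\alpha\beta}}\qquad\text{for }(\alpha,\beta)=\phi(i+j).$$

For each interior pair $(i,j)$ with cell $(\alpha,\beta)$, the minor on rows $\{i,\alpha\}$ and columns $\{j,\beta\}$ vanishes. Call these $m_1m_2$ minors *designated*.

**Lemma A.4.** *No other square minor of $M$ vanishes identically.*

*Proof.* Take a square submatrix with interior rows $R$, interior columns $C$, border rows $\mathcal I$, and border columns $\mathcal J$. Put $\delta=|R|-|\mathcal J|=|C|-|\mathcal I|$. We use two operations.

*Peeling.* Suppose that $R$ and $C$ are nonempty. The pair $(i,j)=(\max R,\max C)$ is the only pair in $R\times C$ with its cell $(\alpha,\beta)$. The variable $z_{\alpha\beta}$ thus occurs in entry $(i,j)$ with exponent $-1$, in entry $(\alpha,\beta)$ if that entry is present, and nowhere else.

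The coefficient of $z_{\alpha\beta}^{-1}$ in the determinant is $\pm x_{i\beta}\tilde x_{\alpha j}$ times a smaller determinant. The latter is obtained by deleting row $i$ and column $j$ and setting $z_{\alpha\beta}=0$. It suffices to show that this smaller determinant is nonzero. The remaining pairs have smaller sums, so their entries are unaffected and the operation can be repeated. One can equally peel from $(\min R,\min C)$.

*Matching.* Call injections $\beta:R\to\mathcal J$ and $\alpha:C\to\mathcal I$ *clean* if $\phi(i+j)\ne(\alpha(j),\beta(i))$ for all $(i,j)\in R\times C$. Given clean injections, set $x_{i\beta(i)}=\tilde x_{\alpha(j)j}=1$ and set all other $x,\tilde x$ to zero. The interior block vanishes. Up to sign, the determinant becomes that of the border block on $(\mathcal I\setminus\alpha(C))\times(\mathcal J\setminus\beta(R))$.

Suppose that injections exist, and choose them independently and uniformly. A pair violates cleanness with probability $1/(|\mathcal I||\mathcal J|)$ if its cell lies in $\mathcal I\times\mathcal J$, and with probability zero otherwise. Clean injections therefore exist if $R\times C$ is empty, or if fewer than $|\mathcal I||\mathcal J|$ pairs have their cell in $\mathcal I\times\mathcal J$.

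*Case I: $\delta<0$.* Here $|R||C|<|\mathcal I||\mathcal J|$, so clean injections exist. The remaining block consists of distinct indeterminates, and its determinant is nonzero.

*Case II: $\delta\ge0$.* Peel $\delta$ times from the maximal corner, so that $|R|=|\mathcal J|$ and $|C|=|\mathcal I|$. If $R\times C$ is empty, or some pair has its cell outside $\mathcal I\times\mathcal J$, clean bijections exist and give the value $\pm1$. Suppose instead that $R\times C$ is nonempty and all its cells lie in $\mathcal I\times\mathcal J$.

If $|R||C|\ge2$, let $(\alpha_0,\beta_0)$ be the cell of $(\min R,\min C)$, and peel once more from the maximal corner. The variable $z_{\alpha_0\beta_0}$ has not been set to zero. Now match into $\mathcal I\setminus\{\alpha_0\}$ and $\mathcal J\setminus\{\beta_0\}$. Either no pair remains, or the pair $(\min R,\min C)$ remains and its cell lies outside this smaller rectangle. Clean bijections thus exist and give the value $\pm z_{\alpha_0\beta_0}$.

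If $|R|=|C|=1$ and $\delta=0$, the minor is designated. If $|R|=|C|=1$ and $\delta>0$, then $\mathcal I\times\mathcal J$ consists of the cell of the original minimal pair. Start again and peel $\delta$ times from the minimal corner. The original maximal pair survives, and it has a different cell. Matching gives the value $\pm1$. □

Choose nonzero real values of the indeterminates at which only the designated minors vanish. Put $k=\lfloor n/2\rfloor$ and $A^0=[I_k\ \ M]$, a $k\times n$ matrix. Up to sign, the maximal minors of $A^0$ are the square minors of $M$, including the empty minor $1$. Hence $A^0_\gamma$ is singular precisely on a family $\mathcal F$ of $m_1m_2$ $k$-models.

Two distinct designated minors with the same rows have disjoint column sets, because $\phi$ is injective. The same holds with rows and columns exchanged. No two members of $\mathcal F$ therefore share $k-1$ elements. It follows that any $k-1$ columns of $A^0$ are independent: otherwise all $n-k+1\ge2$ of their extensions would belong to $\mathcal F$.

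For $w\in\mathbb R^{\mathcal F}$, obtain $A(w)$ from $A^0$ by adding $w_\gamma$ to the interior entry that belongs to $\gamma$. If that entry has cell $(\alpha,\beta)$, then

$$\det A(w)_\gamma=\pm z_{\alpha\beta}\,w_\gamma\qquad(\gamma\in\mathcal F). \tag{A.3}$$

The determinant has a nonzero derivative at $w=0$, so the adjugate $\operatorname{adj}A^0_\gamma$ is nonzero. By avoiding the zeros of finitely many nonzero polynomials, choose $u\in\mathbb R^k$ and $v\in\mathbb R^n$ such that

- $v_\gamma^\top(\operatorname{adj}A^0_\gamma)u\ne0$ for every $\gamma\in\mathcal F$, and
- $u$ lies in the span of no $k-1$ columns of $A^0$.

Let $\sigma_\gamma(w)=v_\gamma^\top A(w)_\gamma^{-1}u$ wherever the inverse exists. For $\gamma\in\mathcal F$, its reciprocal extends smoothly to $w=0$ as

$$\frac{\det A(w)_\gamma}{v_\gamma^\top(\operatorname{adj}A(w)_\gamma)u}.$$

By (A.3), the map from $w$ to these reciprocals vanishes at zero and has a nonsingular diagonal Jacobian there. By the inverse function theorem, it maps a small compact neighborhood of zero homeomorphically onto a neighborhood of zero. Take the neighborhood so small that the maximal minors of $[A(w)\ \ u]$ not indexed by $\mathcal F$ remain nonzero. On it, $|\sigma_\gamma|\le K_0$ for some constant $K_0$ and all $k$-models $\gamma\notin\mathcal F$.

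For a sufficiently large constant $K_1>K_0$, every point of $[K_1,K_1+1]^{\mathcal F}$ is then attained as $(\sigma_\gamma(w))_{\gamma\in\mathcal F}$. The matrices $A(w)$ used form a compact set on which all maximal minors of $[A(w)\ \ u]$ are nonzero.

Given the prior, choose $\bar D_T\ge\max\{1,D_T\}$ with $\bar D_T\to\infty$ and $\bar D_T=o(\sqrt{\log T})$. Put $c=\bar D_Tv$ and $\ell_{\max}=\max_\gamma\ell_\gamma$. Choose $A=A(w)$ so that

$$\sigma_\gamma(w)=K_1+\frac{\ell_{\max}-\ell_\gamma}{\bar D_T}\qquad(\gamma\in\mathcal F).$$

Then $\ell_\gamma+t_\gamma$ equals $\ell_{\max}+K_1\bar D_T$ on $\mathcal F$. It is at most $\ell_{\max}+K_0\bar D_T$ on the other $k$-models, and the gap tends to infinity. Choose $\rho_T\to\infty$ with $\rho_T\bar D_T=o(\sqrt{\log T})$. By Proposition 1, the posterior converges in probability to the uniform distribution on $\mathcal F$. □

### A.5 Proof of Proposition 4

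Project $y$ and the contested columns of $V$ onto the orthogonal complement of the core columns, and keep the same notation. For models in $\mathcal G$, this changes neither the residuals $r_\gamma$ nor the differences between fitted vectors or between the $S_\gamma$. Now $V$ is a nonsingular $n\times n$ matrix.

Work on $\mathcal S$ with $T$ large, so that $\mathcal R$ consists of $k$-models for a single $k$. If $k=0$ or $k=n$, then $|\mathcal R|=1$. Assume $1\le k<n$. The next lemma shows that near-ties in an arbitrary economy have approximately the form (4).

**Lemma A.5.** *There are a constant $C_0=C_0(n)$ and a $k\times n$ matrix $G$, depending only on $V$ and $k$, with the following properties. The matrix $GV_\gamma$ is nonsingular for every $k$-model. With $\Lambda_\gamma=V_\gamma(GV_\gamma)^{-1}$ and $u=GP_{\gamma^*}y$, every $\gamma\in\mathcal R$ satisfies*

$$\big|\ell_{\gamma^*}-\ell_\gamma-r^\top\Lambda_\gamma u\big|\le B+(C_0+1)K^2. \tag{A.4}$$

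*Proof.* Consider a $k\times n$ matrix with independent standard normal entries. Its restriction to any $k$-dimensional subspace has an almost surely positive least singular value, whose law does not depend on the subspace. There are at most $2^n$ subspaces $L_\gamma$. A union bound followed by rescaling gives a matrix $G$ with

$$|Gx|\le|x|\quad(x\in\mathbb R^n),\qquad |Gx|\ge|x|/C_0\quad(x\in L_\gamma,\ \gamma\text{ any }k\text{-model}),$$

where $C_0$ depends only on $n$. The map $\Lambda_\gamma$ is the inverse of $G$ restricted to $L_\gamma$.

Let $e=P_\gamma y-P_{\gamma^*}y$, so that $|e|\le K$. The vector $x=P_\gamma y-\Lambda_\gamma u$ lies in $L_\gamma$ and satisfies $Gx=Ge$. Hence $|x|\le C_0K$. Since $r=r_\gamma+e$ and $r_\gamma\perp L_\gamma$,

$$|r^\top x|=|e^\top x|\le C_0K^2 .$$

Also $r^\top e=r^\top P_\gamma y$, because $r\perp L_{\gamma^*}$. Equation (A.2) now gives

$$\Big|\frac{S_\gamma-S_{\gamma^*}}2-r^\top\Lambda_\gamma u\Big|\le C_0K^2+\frac{K^2}2 .$$

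Combining this with (A.1) proves (A.4). □

**Lemma A.6.** *Let $\gamma^*,\gamma_1,\dots,\gamma_m$ be distinct $k$-models, where $m=k(n-k)+1$. There is a nonzero polynomial $F$ with rational coefficients such that the numbers (4) satisfy*

$$F(t_{\gamma_1},\dots,t_{\gamma_m})=0$$

*whenever $A_{\gamma^*},A_{\gamma_1},\dots,A_{\gamma_m}$ are nonsingular and $c_{\gamma^*}=0$.*

*Proof.* The numbers $t_\gamma$ are unchanged when $A$ and $u$ are multiplied on the left by the same nonsingular matrix. They are also unchanged when a column of $A$ and the corresponding entry of $c$ are multiplied by the same nonzero scalar.

Suppose first that $A_{\gamma^*}^{-1}u$ has no zero entry and that $c_j\ne0$ for $j\notin\gamma^*$. These operations then reduce us to $A_{\gamma^*}=I_k$, $u=\mathbf 1$, and $c_j=1$ for $j\notin\gamma^*$. The $t_{\gamma_i}$ become rational functions over $\mathbb Q$ of the remaining $k(n-k)$ entries of $A$. Any $k(n-k)+1$ such functions are algebraically dependent, which provides $F$. The excluded cases follow by continuity. □

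*Part 1.* Put $A=GV$ and $c=V^\top r/\tau_T$. Then $c_{\gamma^*}=0$ and $t_\gamma=r^\top\Lambda_\gamma u/\tau_T$. Dividing (A.4) by $\tau_T$ gives

$$|a_{\gamma^*}-a_\gamma-t_\gamma|\le\frac{B+(C_0+1)K^2}{\tau_T}\longrightarrow0\qquad(\gamma\in\mathcal R). \tag{A.5}$$

Suppose that, for infinitely many $T$, some sample in $\mathcal S$ has $|\mathcal R|\ge k(n-k)+2$. Pass to a subsequence on which $\gamma^*$ and $m=k(n-k)+1$ other members $\gamma_1,\dots,\gamma_m$ of $\mathcal R$ are constant. Lemma A.6 and (A.5) imply

$$F(a_{\gamma^*}-a_{\gamma_1},\dots,a_{\gamma^*}-a_{\gamma_m})=0 .$$

This contradicts the genericity of $a$. For large $T$, therefore, $\mathcal S$ implies $|\mathcal R|\le k(n-k)+1\le\lfloor n^2/4\rfloor+1$. Lemma A.3 proves part 1.

*Part 2.* By (A.1), on $\mathcal S$ every $\gamma\in\mathcal R$ satisfies $\tau_T|a_\gamma-a_{\gamma^*}|=O(\sqrt{\log T})$. The entries of $a$ are distinct, so $\mathcal R=\{\gamma^*\}$ for large $T$. Apply Lemma A.3 with $N_0=1$.

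*Fixed priors.* Suppose that $N(\tau_ia)>\lfloor n^2/4\rfloor+1+\delta$ for some $\delta>0$ and some sequence $\tau_i\to\infty$. Choose increasing sample sizes $T_i$ with $\log T_i\ge i\tau_i$ at which, under the prior $\tau_ia$,

$$\exp\big\{\sup\nolimits_{\mathcal A}\mathbb E[H]\big\}>\lfloor n^2/4\rfloor+1+\delta .$$

The prior that uses $\tau_ia$ for $T_i\le T<T_{i+1}$ then contradicts part 1. □

### A.6 Proof of Proposition 5

*Part 1.* In the first construction of Section A.4, the matrix $\Sigma$ depends on $T$ and $\rho_T$ but not on $c$. Choose $\rho_T$ first, using only $D_T$. This determines $\Sigma$ and hence $\ell(\Sigma)$. Now choose $c$ as in that construction. The posterior becomes uniform on $n$ models.

*Part 2.* Since $\widehat\Sigma=\Sigma$, the matrices $G$ and $\Lambda_\gamma$ of Lemma A.5 can be fixed as functions of $\Sigma$ and $k$. As $r\perp L_{\gamma^*}$,

$$r^\top\Lambda_\gamma u=r^\top(\Lambda_\gamma-\Lambda_{\gamma^*})u .$$

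The range of $\Lambda_\gamma-\Lambda_{\gamma^*}$ lies in $\ker G$, which has dimension $n-k$. The right side is therefore a bilinear form in $u\in\mathbb R^k$ and the projection of $r$ onto $\ker G$. Its coefficients depend only on $\Sigma$, $\gamma$, and $\gamma^*$.

Any $n$ such bilinear forms satisfy a nonzero homogeneous polynomial relation of some degree $d=d(n)$. Indeed, substituting the forms maps the homogeneous polynomials of degree $d$ in $n$ variables linearly into the polynomials of bidegree $(d,d)$. These two spaces have dimensions

$$\binom{d+n-1}{n-1}\qquad\text{and}\qquad\binom{d+k-1}{k-1}\binom{d+n-k-1}{n-k-1}.$$

They grow like $d^{\,n-1}$ and $d^{\,n-2}$, so the map has a nonzero kernel for large $d$.

Index by $\iota$ the finitely many tuples $(\gamma^*,\gamma_1,\dots,\gamma_n)$ of distinct models of equal size in $\mathcal G$. If there are none, Proposition 2 already gives the claim. For each tuple, choose such a relation $F_{\iota,\Sigma}$ whose coefficient vector has unit length. Write $\Delta_\iota a=(a_{\gamma^*}-a_{\gamma_i})_{i\le n}$, and consider the function

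$$(F_\iota)_\iota\ \longmapsto\ \max_{a\in[0,1]^{2^p}}\ \min_\iota|F_\iota(\Delta_\iota a)| .$$

It is continuous on a compact product of unit spheres. It is positive, because the zero sets of finitely many nonzero polynomials cannot cover a cube. It is thus bounded below by some $\delta>0$ that does not depend on $\Sigma$. Choose $a(\Sigma)$ with

$$|F_{\iota,\Sigma}(\Delta_\iota a(\Sigma))|\ge\delta\qquad\text{for all }\iota. \tag{A.6}$$

Let $\ell=\tau_Ta(\Sigma)$, and suppose that $|\mathcal R|\ge n+1$ on $\mathcal S$. Take a tuple $\iota$ consisting of $\gamma^*$ and $n$ other members of $\mathcal R$. Dividing (A.4) by $\tau_T$ shows that $\Delta_\iota a(\Sigma)$ lies within $O(1/\tau_T)$ of a zero of $F_{\iota,\Sigma}$. Polynomials of degree $d$ with unit coefficient vectors are uniformly Lipschitz on bounded sets, so this contradicts (A.6) for large $T$. Hence $\mathcal S$ eventually implies $|\mathcal R|\le n$, and Lemma A.3 gives $N(\ell)\le n$. □
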